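# Smooth Augmented Lagrangians from Projections, with Semidefinite Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods of multipliers for finite-dimensional monotone problems whose multipliers range over a closed convex set with nonempty interior. On a box, double regularization yields smooth penalties that retain the Euclidean Fejér property of the classical method. We construct explicit penalties of this kind without separability. For the semidefinite cone, we give a closed-form, real-analytic penalty with positive definite Hessian, evaluated by one eigenvalue decomposition of twice the original order. For an arbitrary set, we obtain an infinitely differentiable penalty by averaging the classical one over its stepsize and mollifying. We also extend the neural penalty, with a sufficiently large shift, to self-dual cones.

Suppose that a primal-dual solution exists and that the stepsizes are bounded away from zero. With any of these penalties, the entire multiplier sequence then converges if the subproblems are solved exactly. With a primal proximal term, the subproblems are always solvable, summable errors are allowed, and the primal sequence converges as well. Under an error bound, the exact methods converge linearly.

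**Keywords:** proximal algorithms, augmented Lagrangians, semidefinite programming, variational inequalities

## 1. Introduction

Let $C$ be a closed convex set with nonempty interior in a finite-dimensional Euclidean space $\mathcal H$. Denote its normal cone map by $N_C$ and the projection onto it by $\Pi_C$. We study the problem

$$0\in T(x)+N_C(x),\tag{1}$$

where $T$ is maximal monotone. Our analysis of (1) uses the following condition, which makes $T+N_C$ maximal monotone [22].

**Assumption 1.1.** $\operatorname{dom}T\cap\operatorname{int}C\neq\emptyset$.

Our main application is the primal-dual system

$$F(x)+g'(x)^*y=0,\qquad g(x)\in N_C(y).\tag{2}$$

Here $F:\mathbb R^m\to\mathbb R^m$ is continuous and monotone, $g:\mathbb R^m\to\mathcal H$ is continuously differentiable, and $\langle y,g(\cdot)\rangle$ is convex for every $y\in C$.

If $F=\nabla f$, then (2) is the optimality system for minimizing $f(x)+\sup_{y\in C}\langle y,g(x)\rangle$. When $C$ is the positive semidefinite cone $\mathbb S^n_+$, with the Frobenius norm, this is the convex semidefinite program $\min\{f(x)\mid g(x)\preceq0\}$. If instead $g(x)=-x$ and $C$ is a cone, (2) is the complementarity problem $x\in C^*$, $F(x)\in C$, $\langle F(x),x\rangle=0$.

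A *method of multipliers* for (2) uses a penalty $P(u,y)$, convex in $u$ with gradient $P'(u,y)$, and stepsizes $\alpha_k>0$. Its recursions are

$$0=F(x^{k+1})+g'(x^{k+1})^*P'\big(\alpha_kg(x^{k+1}),y^k\big),\tag{3}$$

$$y^{k+1}=P'\big(\alpha_kg(x^{k+1}),y^k\big).\tag{4}$$

When $F=\nabla f$, solving (3) means minimizing the augmented Lagrangian $f+\alpha_k^{-1}P(\alpha_kg(\cdot),y^k)$. The classical method [23] takes $P=Q$, where

$$Q(u,y)\overset{\rm def}{=}\max_{z\in C}\Big\{\langle u,z\rangle-\tfrac12\|z-y\|^2\Big\},\qquad Q'(u,y)=\Pi_C(y+u).\tag{5}$$

In this method, the Euclidean distance from $y^k$ to any optimal multiplier never increases. This *Fejér property* is the source of its strong convergence theory. The drawback is that $\Pi_C$ is not differentiable, so (3) requires nonsmooth techniques [26].

On a box, one can have both smoothness and the Fejér property. Auslender, Teboulle and Ben-Tiba achieved this with the log-quadratic kernel and its relatives [3, 4]. Silva and Eckstein [24] enlarged that class to the *double regularizations* and described admissible penalties by an envelope. They also connected these penalties with the smoothing functions of Chen and Mangasarian [9], which led to their *neural* penalty. All these arguments treat one scalar constraint at a time.

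For sets with curved boundary, less is known. Smooth multiplier methods for semidefinite programming have long been in use [14, 15, 18], but their penalties fail the inequality behind the Euclidean theory; see Section 2. The usual substitute is monotonicity in a Bregman distance. However, Pauwels [20] showed that, on a compact domain, the standard conditions for deducing convergence from such monotonicity force the domain to be a polytope. The recent analysis of Laude [16] proves convergence of the entire sequence when there is an interior solution, and subsequential or ergodic results otherwise.

Proximal distances on conic domains, with convergence theorems for convex minimization, appear in [2, 17, 19]. Those papers work with the distance, whereas (3)–(4) require its conjugate. One may also smooth the projection with an extra parameter that is driven to zero [10, 11, 13]. This produces algorithms of a different kind, since in (3)–(4) the multiplier alone determines the penalty.

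We prove three main results. The first is that, for $C=\mathbb S^n_+$, the penalty

$$P(U,Y)=\left\|\begin{pmatrix}U&Y\\Y&0\end{pmatrix}_{\!+}\right\|^2\tag{6}$$

is real-analytic for $Y\succ0$, is strictly convex in $U$, and has the Fejér property (Theorem 4.1). Here $M_+$ denotes the positive semidefinite part of $M$. Thus one can smooth the classical penalty by moving the multiplier off the diagonal. To our knowledge, (6) is the first closed-form smooth convex penalty for this cone with the Euclidean Fejér property. It also covers second-order cones.

The second result applies to every $C$. We show that the averaged update

$$P'(u,y)=\mathbf E\,\Pi_C(y+\eta u)\tag{7}$$

retains the Fejér property under a simple tail condition on the random stepsize $\eta$. A mollification then gives an infinitely differentiable penalty, with constants in the Fejér inequality that depend neither on $C$ nor on the dimension (Theorem 4.4).

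The third result extends a shifted neural penalty to all self-dual cones, provided that the shift parameter satisfies $\mu\ge7$. On $\mathbb S^n_+$, this penalty is real-analytic (Theorem 4.6).

Section 2 states the conditions that we require of a penalty. Section 3 derives convergence and convergence rates for (1) from them. Section 4 contains the constructions, and Section 5 returns to the multiplier methods.

## 2. Coercive penalties on a convex set

We place our assumptions on the penalty, since it is the object one must evaluate.

**Assumption 2.1.** For each $y\in\operatorname{int}C$, the function $P(\cdot,y):\mathcal H\to\mathbb R$ satisfies the following.

2.1.1. It is strictly convex and differentiable. Its gradient $P'(\cdot,y)$ is Lipschitz continuous and takes values in $\operatorname{int}C$.

2.1.2. For all $u\in\mathcal H$ and $z\in C$, the point $x=P'(u,y)$ satisfies

$$\Delta(z)\overset{\rm def}{=}\|y-z\|^2-\|x-z\|^2-2\langle u,z-x\rangle\ \ge\ 0.\tag{8}$$

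Condition (8) is the Euclidean case of the inequality defining induced proximal distances in [2]. Expanding the squares shows that $\Delta$ is affine:

$$\Delta(z)=\|u\|^2-\|\nu\|^2-2\langle\nu,z-y\rangle,\qquad\text{where }\nu=y+u-x.\tag{9}$$

For $C=\mathbb R_+$, condition (8) reads $y+u\le P'(u,y)\le u+\sqrt{u^2+y^2}$. Up to a factor of two in $u$, this is the widest envelope in [24, Proposition 5.1].

For linear rates, we will need slightly more.

**Assumption 2.2.** There is a constant $\gamma\ge1$ such that, for all $u,y,x,z$ as in Assumption 2.1.2,

$$\langle x-y,z-y\rangle\le\gamma\sqrt{\Delta(z)}\,\|z-y\|+\Delta(z).$$

This holds in particular if $\Delta(z)\ge\gamma^{-2}\|x-y\|^2$ for all such points.

Let $D(\cdot,y)$ denote the convex conjugate of $P(\cdot,y)$. The next lemma shows that $D$ is a coercive distance on $C$, up to an additive function of $y$.

**Lemma 2.3.** *Suppose Assumption 2.1 holds, and $C$ contains the ball of radius $\rho>0$ about $y$. Then:*

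1. $\|P'(u,y)-y-u\|\le\|u\|^2/(2\rho)$ *for all $u$.*
2. *$P'(\cdot,y)$ is a bijection from $\mathcal H$ onto $\operatorname{int}C$. Its inverse is $\nabla_1D(\cdot,y)$, and $D(\cdot,y)$ is strongly convex and essentially smooth.*

**Proof:** If $\nu\ne0$, take $z=y+\rho\nu/\|\nu\|$ in (9). This gives the first claim.

Now let $C$ contain the ball of radius $r>0$ about $z$. For $u\neq0$, inequality (8) at $z+ru/\|u\|$ gives

$$\langle u,P'(u,y)-z\rangle\ge r\|u\|-\tfrac12(\|y-z\|+r)^2.$$

The right side is positive for large $\|u\|$. Hence the minimum of $P(\cdot,y)-\langle z,\cdot\rangle$ over a large ball about the origin is attained in its interior, at a point where $P'(u,y)=z$. Strict convexity gives injectivity, and also essential smoothness of the conjugate [21, Theorem 26.3]. The conjugate is strongly convex because $P'(\cdot,y)$ is Lipschitz. □

The first claim explains the difficulty with matrices: the Hessian of $P(\cdot,y)$ at the origin must be the identity for every $y$. Consider the natural candidates

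$$\langle Y,\phi(U)\rangle,\qquad\operatorname{tr}\exp(\ln Y+U),\qquad\langle Y^2,\phi(Y^{-1/2}UY^{-1/2})\rangle .$$

In an eigenbasis of $Y$, their Hessians at $U=0$ multiply entry $(i,j)$ by a factor proportional to $y_i+y_j$, to the logarithmic mean of $y_i$ and $y_j$, and to $y_i/y_j+y_j/y_i$, respectively. None of these factors is constant.

Both assumptions pass to Cartesian products, with the sum of the penalties and the largest of the constants $\gamma$. Indeed, $\Delta$ is additive, and Assumption 2.2 follows from the Cauchy–Schwarz inequality. On an unconstrained factor one may use $P'(u,y)=y+u$, with $\gamma=1$.

The following algorithm is that of [24], with $D$ in place of a separable distance.

**Proximal method.** Let $P$ conform to Assumption 2.1.

1. **Initialization:** Fix $\underline\alpha>0$ and $x^0\in\operatorname{int}C$.
2. **Iteration:** For $k=0,1,\dots$, choose $\alpha_k\ge\underline\alpha$, and find $x^{k+1}\in\operatorname{int}C$ and $e^{k+1}\in\mathcal H$ with

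$$e^{k+1}\in\alpha_kT(x^{k+1})+\nabla_1D(x^{k+1},x^k).\tag{10}$$

**Assumption 2.4.** $\sum_k\|e^k\|<\infty$.

By Assumption 1.1 and Lemma 2.3, the operator $\alpha_kT+\partial D(\cdot,x^k)$ is maximal monotone [22] and strongly monotone. Therefore (10) has exactly one solution for each $e^{k+1}$.

## 3. Convergence analysis

Throughout this section, Assumptions 1.1, 2.1 and 2.4 hold, and the solution set $Z^*$ of (1) is nonempty. Write $\hat T=T+N_C$. Let $\Delta_k$ be the function (8) for $y=x^k$, $x=x^{k+1}$ and $u=\nabla_1D(x^{k+1},x^k)$.

**Lemma 3.1.** *If $t\in\hat T(w)$, then*

$$2\alpha_k\langle t,x^{k+1}-w\rangle+\Delta_k(w)\le\|x^k-w\|^2-\|x^{k+1}-w\|^2+2\|e^{k+1}\|\,\|x^{k+1}-w\|.\tag{11}$$

**Proof:** By (10), $u=e^{k+1}-\alpha_kv$ for some $v\in\hat T(x^{k+1})$. Substitute this into the definition of $\Delta_k(w)$, and use $\langle v-t,x^{k+1}-w\rangle\ge0$. □

When $\Delta_k$ dominates a fixed positive multiple of $\|x^{k+1}-x^k\|^2$, convergence follows along known lines [4, 8, 25]. The penalty (6) has no such margin, so we give an argument that uses only (8).

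**Proposition 3.2.** *The sequence $\{x^k\}$ converges to a solution of (1).*

**Proof:** Take $w=z\in Z^*$ and $t=0$ in (11). Then $\|x^{k+1}-z\|\le\|x^k-z\|+2\|e^{k+1}\|$. Hence $\{x^k\}$ is bounded, $\|x^k-z\|$ converges, and $\Delta_k(z)\to0$. It thus suffices to find one limit point in $Z^*$.

Suppose first that $\|x^{k+1}-x^k\|/\alpha_k\to0$ along a subsequence, on which we may assume $x^{k+1}\to\bar x$. Dividing (11) by $\alpha_k$ and taking limits gives $\langle t,\bar x-w\rangle\le0$ whenever $t\in\hat T(w)$. By maximality, $\bar x\in Z^*$.

We show that the remaining case cannot occur. In that case, $\{\alpha_k\}$ is bounded, and there is $c>0$ such that

$$\Delta_k(x^{k+1})=\|x^{k+1}-x^k\|^2\ge c\quad\text{for all large }k.$$

Choose $w\in\operatorname{dom}T\cap\operatorname{int}C$. By (11), the values $\Delta_k(w)$ are bounded. Since each $\Delta_k$ is affine and nonnegative on a fixed ball about $w$, its coefficients are bounded independently of $k$.

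The pairs $(x^{k+1},\Delta_k)$ therefore lie in a compact set. There is a point $(\hat x,\hat\Delta)$ each of whose neighborhoods is visited with positive upper density; otherwise, finitely many sets of density zero would cover all the indices. This point is a limit of a subsequence, so

$$\hat\Delta\ge0\text{ on }C,\qquad\hat\Delta=0\text{ on }Z^*,\qquad\hat\Delta(\hat x)\ge c.$$

Now let $\bar x^l=\sum_{k<l}\alpha_kx^{k+1}/\sum_{k<l}\alpha_k$. Summing (11) and using maximality shows that every limit point of $\{\bar x^l\}$ lies in $Z^*$. Thus $\hat\Delta(\bar x^l)\to0$.

On the other hand, $\hat\Delta(\bar x^l)$ is a weighted average of the nonnegative numbers $\hat\Delta(x^{k+1})$. These exceed $c/2$ on a set of positive upper density, and the weights $\alpha_k$ are bounded above and away from zero. This is a contradiction. □

### 3.1. A linear convergence rate result

Let $x^*$ be the limit of $\{x^k\}$. We use the customary error bound: for some $\kappa>0$,

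$$\operatorname{dist}(w,Z^*)\le\kappa\|t\|\qquad\text{for all }w\text{ near }x^*\text{ and all }t\in\hat T(w).\tag{12}$$

It does not require the solution to be unique or interior. For its role in semidefinite programming, see [12].

**Proposition 3.3.** *Suppose also that Assumption 2.2 and (12) hold, and that $e^k\equiv0$. Let $d_k=\operatorname{dist}(x^k,Z^*)$ and $\theta_k=\frac12\big(\sqrt{1+2\alpha_k/\kappa}-1\big)$. Then, for all large $k$,*

$$d_{k+1}\le\left(1+\frac{\theta_k^4}{(2\gamma+1)^2}\right)^{-1/4}d_k,\qquad\|x^k-x^*\|\le2d_k.$$

*Thus $d_k\to0$ Q-linearly, and Q-superlinearly if $\alpha_k\to\infty$.*

**Proof:** Put $h=\|x^{k+1}-x^k\|$, $w=(I+\kappa\hat T)^{-1}(x^{k+1})$, $t=(x^{k+1}-w)/\kappa$ and $r=\|x^{k+1}-w\|$. The resolvent is nonexpansive and fixes $x^*$, so (12) applies for large $k$ and gives $d_{k+1}\le2r$. By (11),

$$(2\alpha_k/\kappa)\,r^2\le(h+r)^2-r^2.$$

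Hence $h\ge2\theta_kr\ge\theta_kd_{k+1}$.

Next, let $z$ be the projection of $x^k$ onto $Z^*$, and put $\delta=d_k^2-\|x^{k+1}-z\|^2$. By (11), $\Delta_k(z)\le\delta\le d_k^2-d_{k+1}^2$. Assumption 2.2 then yields

$$h^2=2\langle x^{k+1}-x^k,z-x^k\rangle-\delta\le2\gamma d_k\sqrt\delta+\delta\le(2\gamma+1)d_k\sqrt\delta.$$

Combining the two estimates,

$$\theta_k^4d_{k+1}^4\le(2\gamma+1)^2d_k^2(d_k^2-d_{k+1}^2)\le(2\gamma+1)^2(d_k^4-d_{k+1}^4),$$

which is the first claim. The second follows from $\|x^*-z\|\le\|x^k-z\|$. □

## 4. Construction of smooth penalties

### 4.1. A closed form for the semidefinite cone

For symmetric $U$ and $Y\succ0$, write

$$M=\begin{pmatrix}U&Y\\Y&0\end{pmatrix},\qquad|M|=(M^2)^{1/2}=\begin{pmatrix}A&B\\B^\top&G\end{pmatrix}.$$

The projection $M\mapsto M_+$ fails to be differentiable only at singular matrices. Since $|\det M|=(\det Y)^2$, no choice of $U$ makes $M$ singular.

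**Theorem 4.1.** *Let $C=\mathbb S^n_+$ and $P(U,Y)=\|M_+\|^2$. Then $P$ is jointly real-analytic for $Y\succ0$, and*

$$P'(U,Y)=2\,[M_+]_{11}=U+A.$$

*The Hessian of $P(\cdot,Y)$ has all its eigenvalues in $(0,2]$, and $P$ conforms to Assumptions 2.1 and 2.2 with $\gamma=2$.*

**Proof:** Because $M^2\succ0$, the matrices $|M|$ and $M_+=(M+|M|)/2$ are analytic in $(U,Y)$. The gradient of $\|M_+\|^2$ with respect to $M$ is $2M_+$, which gives the formula for $X=P'(U,Y)$.

We first verify Assumption 2.1.1. Let $q_i$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda_i$. Let the columns of $V$ be the upper halves of those $q_i$ for which $\lambda_i>0$, and let $\Lambda$ be the diagonal matrix of these eigenvalues.

We claim that $V$ has full row rank. If $V^\top\xi=0$, then $(\xi,0)$ lies in the negative spectral subspace of $M$. So does $M^{-1}(\xi,0)=(0,Y^{-1}\xi)$. The quadratic form of $M$ is negative definite on that subspace, yet it vanishes at $(0,Y^{-1}\xi)$. Hence $\xi=0$.

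It follows that $X=2V\Lambda V^\top\succ0$. For a symmetric $H$, put $\hat H=\operatorname{diag}(H,0)$. The formula for the derivative of a matrix function [7, Chapter V] gives

$$\nabla_1^2P(U,Y)[H,H]=2\sum_{i,j}\omega_{ij}\,(q_i^\top\hat Hq_j)^2,$$

where $\omega_{ij}$ is the divided difference of $\max\{\cdot,0\}$ at $\lambda_i,\lambda_j$. These numbers lie in $[0,1]$, and equal $1$ when both eigenvalues are positive. The expression therefore lies between $2\|V^\top HV\|^2$ and $2\|H\|^2$, and the lower bound is positive for $H\ne0$.

We turn to Assumption 2.1.2. The diagonal blocks of $|M|^2=M^2$ read

$$A^2+BB^\top=U^2+Y^2,\qquad B^\top B+G^2=Y^2.\tag{13}$$

The second equation and the operator monotonicity of the square root [7, Chapter V] imply $G\preceq Y$. Multiply $|M|+M\succeq0$ on the left by $(I,-I)$ and on the right by its transpose. Do the same to $|M|-M\succeq0$ with $(I,I)$. The results are

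$$A+G-2Y\pm(U-B-B^\top)\succeq0.$$

Since $G\preceq Y$, we obtain

$$W_\pm\overset{\rm def}{=}A-Y\pm(U-B-B^\top)\succeq0.$$

In (9), we have $\nu=Y-A$. Using the trace of the first equation in (13),

$$\begin{aligned}\Delta(Z)&=\|U\|^2+\|Y\|^2-\|A\|^2+2\langle A-Y,Z\rangle\\&=\|B\|^2+\langle W_++W_-,Z\rangle.\end{aligned}\tag{14}$$

This is nonnegative for every $Z\succeq0$.

Finally, $X-Y=B+B^\top+W_+$ and $\langle W_+,Y\rangle\ge0$. Hence, by (14),

$$\langle X-Y,Z-Y\rangle\le2\|B\|\,\|Z-Y\|+\langle W_+,Z\rangle\le2\sqrt{\Delta(Z)}\,\|Z-Y\|+\Delta(Z),$$

which is Assumption 2.2. □

For $n=1$, the update is $P'(u,y)=u+(u^2+2y^2)/\sqrt{u^2+4y^2}$. A second-order cone of any dimension requires only the case $n=2$.

**Corollary 4.2.** *Let $C=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^l\mid x_0\ge\|\bar x\|\}$, with $l\ge2$. Given $u$ and $y\in\operatorname{int}C$, choose orthonormal coordinates in which $\bar u$ and $\bar y$ vanish beyond the first two entries. Define $P(u,y)$ by (6), under the identification*

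$$(x_0,x_1,x_2)\ \leftrightarrow\ \frac1{\sqrt2}\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}.$$

*Then $P$ is well defined and real-analytic, has positive definite Hessian in $u$, and conforms to Assumptions 2.1 and 2.2 with $\gamma=2$.*

**Proof:** Take real symmetric, pairwise anticommuting involutions $\Gamma_1,\dots,\Gamma_l$ of some order $N$, and set $Jx=N^{-1/2}(x_0I+\sum_ix_i\Gamma_i)$. Then $J$ is an isometry, and $Jx$ has eigenvalues $N^{-1/2}(x_0\pm\|\bar x\|)$. Thus $J$ maps $C$ into $\mathbb S^N_+$, and $\operatorname{int}C$ into its interior. Since $C$ is self-dual, $J^*$ maps positive definite matrices into $\operatorname{int}C$.

Any two anticommuting symmetric involutions are simultaneously orthogonally equivalent to $N/2$ copies of the pair $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Hence $P(u,y)=\hat P(Ju,Jy)$, where hats denote the objects of Theorem 4.1 on $\mathbb S^N_+$. This gives analyticity, positivity of the Hessian, and $x=J^*\hat X\in\operatorname{int}C$.

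Moreover, $\nu=J^*\hat\nu$, so (9) gives $\Delta(z)\ge\hat\Delta(Jz)$. Since $\langle x-y,z-y\rangle=\langle\hat X-Jy,Jz-Jy\rangle$, both assumptions follow. □

### 4.2. Averaged projections on an arbitrary convex set

Let $\eta$ be a positive random variable with

$$\mathbf E\eta=1,\qquad\Pr(\eta<\epsilon)>0\quad\text{for every }\epsilon>0.\tag{15}$$

Define $P_\eta(u,y)=\mathbf E[\eta^{-1}Q(\eta u,y)]$, whose gradient is (7). The corresponding augmented Lagrangian is an average of classical ones with stepsizes $\eta\alpha_k$. Small values of $\eta$ keep the update in the interior, and a bound on the upper tail preserves (8).

**Lemma 4.3.** *Under (15), $P_\eta$ conforms to Assumption 2.1.1. Its gradient is nonexpansive, and is strongly monotone on bounded sets. If, in addition, some $\sigma\in(0,1]$ satisfies*

$$\mathbf E\big[(\eta-1)\mathbf 1_{\eta>t}\big]\le\sigma t\Pr(\eta>t)\qquad\text{for all }t>0,\tag{16}$$

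*then, for all $z\in C$,*

$$\Delta(z)\ge(1-\sigma)\,\mathbf E\|\Pi_C(y+\eta u)-y\|^2.$$

**Proof:** The map $u\mapsto\Pi_C(y+\eta u)$ is monotone and $\eta$-Lipschitz. On a given bounded set, it equals $y+\eta u\in\operatorname{int}C$ for all small $\eta$, an event of positive probability. Taking expectations gives the first assertions.

Now put $w(t)=\Pi_C(y+tu)-y$, $\phi(t)=\langle u,w(t)\rangle$ and $\psi(t)=\|w(t)\|^2$. These functions are locally Lipschitz and vanish at $0$, and $\phi$ is nondecreasing. The function

$$t\phi(t)-\tfrac12\psi(t)=\max_{v\in C-y}\Big\{t\langle u,v\rangle-\tfrac12\|v\|^2\Big\}$$

has derivative $\phi(t)$. Therefore

$$\psi'(t)=2t\phi'(t)\ge0\quad\text{for almost every }t>0.\tag{17}$$

Condition (16) implies $\mathbf E(\eta-t)_+\le\Pr(\eta>t)$. Integrating in $t$ gives $\mathbf E\eta^2\le2$, so the expectations below are finite. By Fubini's theorem, (16) and (17),

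$$2\,\mathbf E[(\eta-1)\phi(\eta)]=2\int_0^\infty\phi'(t)\,\mathbf E\big[(\eta-1)\mathbf 1_{\eta>t}\big]\,dt\le\sigma\,\mathbf E\psi(\eta).$$

For each value of $\eta$, the variational characterization of the projection gives

$$\|y-z\|^2-\|y+w(\eta)-z\|^2-2\eta\langle u,z-y\rangle+2\eta\phi(\eta)\ge\psi(\eta).$$

Take expectations, and apply Jensen's inequality with $x=y+\mathbf Ew(\eta)$. We obtain

$$\Delta(z)\ge\mathbf E\psi(\eta)-2\,\mathbf E[(\eta-1)\phi(\eta)]\ge(1-\sigma)\,\mathbf E\psi(\eta).\qquad\square$$

Identity (17) is a form of the one underlying De Giorgi's variational interpolation [1, Chapter 3]. For $\sigma=1$, condition (16) is the property called *new better than used in expectation* in reliability theory [5].

The uniform distribution on $(0,2)$ satisfies (16) with $\sigma=1/2$. On $\mathbb R_+$, it gives $P_\eta'(u,y)=y+u$ for $u\ge-y/2$, and $-y^2/(4u)$ otherwise. This is the quadratic-logarithmic penalty of Ben-Tal and Zibulevsky [6], which therefore extends to every $C$.

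In general, (7) smooths only along rays. The margin $1-\sigma$ lets us smooth in the other directions too.

**Theorem 4.4.** *Let $C$ be any closed convex set with nonempty interior. For $y\in\operatorname{int}C$, choose $\delta=\delta(y)>0$ such that $C$ contains the ball of radius $10\delta$ about $y$. Let $\eta$ be uniform on $(0,2)$. Let $\xi$ be an independent random vector with an even $C^\infty$ density supported in the unit ball. Define*

$$P(u,y)=\mathbf E\big[\eta^{-1}Q(\eta(u+\delta\xi),y)\big],\qquad P'(u,y)=\mathbf E\,\Pi_C\big(y+\eta(u+\delta\xi)\big).$$

*Then $P(\cdot,y)$ is $C^\infty$, its Hessian has all its eigenvalues in $(0,1]$, and*

$$\Delta(z)\ge\tfrac13\|x-y\|^2\qquad\text{for all }z\in C.$$

*In particular, $P$ conforms to Assumptions 2.1 and 2.2 with $\gamma=\sqrt3$.*

**Proof:** The function $P(\cdot,y)$ is a mollification of $P_\eta(\cdot,y)$, so it is $C^\infty$. The Hessian bounds and Assumption 2.1.1 follow from Lemma 4.3.

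If $\|u\|\le4\delta$, every point being projected lies in $C$. Then $x=y+u$, and (9) gives $\Delta(z)=\|x-y\|^2$.

Suppose $\|u\|>4\delta$. Put $w=\Pi_C(y+\eta(u+\delta\xi))-y$ and $\beta=\mathbf E\|w\|^2$. Either $w=\eta(u+\delta\xi)$, or $y+w$ lies on the boundary of $C$. In both cases $\|w\|\ge3\eta\delta$, so $\beta\ge12\delta^2$.

Let $x_\xi=P_\eta'(u+\delta\xi,y)$. Apply Lemma 4.3 at $u+\delta\xi$, average over $\xi$, and use $\mathbf E\xi=0$ and Jensen's inequality. This gives

$$\Delta(z)\ge\tfrac12\beta-2\delta\,\mathbf E\big\langle\xi,\,x_\xi-P_\eta'(u,y)\big\rangle\ge\tfrac12\beta-2\delta^2\ge\tfrac13\beta.$$

The second inequality uses nonexpansiveness. Since $\beta\ge\|x-y\|^2$, the proof is complete. □

### 4.3. Chen–Mangasarian smoothing along the multiplier

The smoothing functions of [9] have the form $u\mapsto\mathbf E(u+\beta\zeta)_+$, for a random variable $\zeta$ and a parameter $\beta>0$. In [24], the parameter is proportional to the multiplier. On a cone $K$, this suggests the update $\mathbf E\,\Pi_K(u+\zeta y)$. When $\zeta$ is positive, it has a version on every $C$.

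**Proposition 4.5.** *Let $\zeta$ be a positive, unbounded random variable with mean $1$. Suppose that $R(t)=\Pr(\zeta>t)$ satisfies*

$$\int_t^\infty R(s)\,ds\le R(t)\qquad\text{for all }t\ge0,\tag{18}$$

*as it does whenever $\zeta$ has a log-concave density. Then*

$$P'(u,y)=y+\mathbf E\,\Pi_{\zeta(C-y)}(u)$$

*is the gradient of a penalty conforming to Assumption 2.1. If $C$ is a cone, it equals $\mathbf E\,\Pi_C(u+\zeta y)$.*

**Proof:** Define the law of $\eta$ by $\mathbf Eh(\eta)=\mathbf E[\zeta h(1/\zeta)]$ for all nonnegative measurable $h$. Then (15) holds and $P'=P'_\eta$, which gives Assumption 2.1.1. For a cone, $\zeta(C-y)=C-\zeta y$, which gives the last formula.

A log-concave density has a log-concave survival function. In that case $R(t+s)\le R(t)R(s)$, and integration in $s$ yields (18).

It remains to prove (8). Let $\chi\ge0$ be the support function of $C-y$. For $t>0$, put $\nu(t)=u-\Pi_{t(C-y)}(u)$. Then

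$$b(t)\overset{\rm def}{=}\tfrac12\|\nu(t)\|^2=\max_v\Big\{\langle v,u\rangle-\tfrac12\|v\|^2-t\chi(v)\Big\},$$

with the maximum attained at $\nu(t)$. So $b$ is convex, and $-q(t)$ is a subgradient at $t$, where $q(t)=\chi(\nu(t))$. In particular, $q$ is nonincreasing. Also $b\le\|u\|^2/2$.

By (18), the distribution with density $R$ is stochastically smaller than that of $\zeta$. Consequently,

$$\mathbf Eq(\zeta)\le\int_0^\infty qR\,dt=\mathbf E\int_0^\zeta q\,dt\le\tfrac12\|u\|^2-\tfrac12\mathbf E\|\nu(\zeta)\|^2.$$

In (9), we have $\nu=\mathbf E\nu(\zeta)$ and $\langle\nu,z-y\rangle\le\mathbf Eq(\zeta)$. Jensen's inequality now gives $\Delta(z)\ge0$. □

On $\mathbb R_+$, the exponential and half-logistic densities give the exponential and neural updates for $u\le0$, continued linearly for $u\geq0$.

### 4.4. The neural penalty on self-dual cones

The full neural penalty comes from the logistic density, which also charges negative values of $\zeta$. For such densities, the scalar envelope does not guarantee (8) on matrices.

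To see this, let $\zeta$ be symmetric with $\mathbf E\zeta_+=1$, and consider $X=\mathbf E(2U+\zeta Y)_+$ at

$$2U=\begin{pmatrix}0&\tau\\\tau&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

Here $X-U=\frac12\mathbf E|2U+\zeta Y|$ has trace $\frac12\mathbf E\sqrt{\zeta^2+4\tau^2}$. Hence

$$\Delta(0)=\|Y\|^2+\|U\|^2-\|X-U\|^2\le1-\frac\tau2\,\mathbf E\Big[\sqrt{\zeta^2+4\tau^2}-2\tau\Big].$$

As $\tau\to\infty$, the right side decreases to $1-\mathbf E\zeta^2/8$. By continuity, (8) fails for some $Y\succ0$ whenever $\mathbf E\zeta^2>8$. This includes the log-quadratic density $2(t^2+4)^{-3/2}$, although its scalar penalty satisfies (8).

We now show that a shifted logistic density works on every self-dual cone. Given $\mu\ge1$, set

$$\lambda=\ln(1+\mu),\qquad p=\frac\mu{1+\mu},\qquad R(t)=\Pr(\zeta>t)=\frac{\mu}{\mu+e^{\lambda t}}.$$

Then $R(0)=p$ and $\mathbf E(\zeta-t)_+=\lambda^{-1}\ln(1+\mu e^{-\lambda t})$, so $\mathbf E\zeta_+=1$. The density $\varphi=\lambda R(1-R)$ is symmetric about its mode $c=\lambda^{-1}\ln\mu<1$, and has variance $\pi^2/(3\lambda^2)$. Define

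$$P(u,y)=\frac p2\,\mathbf E\|\Pi_K(u/p+\zeta y)\|^2,\qquad P'(u,y)=\mathbf E\,\Pi_K(u/p+\zeta y).\tag{19}$$

For $K=\mathbb R_+$, this update is $y\log_{1+\mu}\big(1+\mu(1+\mu)^{u/(py)}\big)$. At $\mu=1$, it is the neural update of [24], up to a factor of two in $u$.

**Theorem 4.6.** *Let $C=K$ be a self-dual cone, and let $\mu\ge7$. Then (19) conforms to Assumptions 2.1 and 2.2 with $\gamma=6$. If $K=\mathbb S^n_+$, then $P(\cdot,y)$ is real-analytic with positive definite Hessian.*

**Proof:** Put $v=u/p$. For $v$ in a bounded set and all large $t$, we have $v+ty\in\operatorname{int}K$. As in Lemma 4.3, this gives Assumption 2.1.1 and strong monotonicity on bounded sets.

Define

$$X(t)=\Pi_K(v+ty),\qquad S(t)=\Pi_K(-v-ty),\qquad W(t)=X(t)-ty.$$

By Moreau's decomposition, $X(t)\perp S(t)$ and $W(t)=v+S(t)$. Therefore $x=y+u+s+r$, where

$$s=\mathbf E[S(\zeta)\mathbf 1_{\zeta>0}]\in K,\qquad r=\mathbf E[X(\zeta)\mathbf 1_{\zeta<0}]\in K.$$

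Since $\langle s+r,z\rangle\ge0$ and $\|v\|^2=\|S(0)\|^2+\|X(0)\|^2$, identity (9) gives $\Delta(z)\ge I_1+I_2-2\langle s,r\rangle$, where

$$I_1=p^2\|S(0)\|^2-\|s\|^2-2\langle s,y\rangle,\qquad I_2=p^2\|X(0)\|^2-\|r\|^2-2\langle r,y\rangle.$$

We estimate the three terms in turn.

1. *The term $I_1$.* Let $q(t)=\langle S(t),y\rangle$, which is minus the derivative of the convex function $\|S(t)\|^2/2$. It is Lipschitz, nonincreasing, and zero for large $t$. By the Cauchy–Schwarz inequality,
$$\|s\|^2\le p\,\mathbf E\big[\|S(\zeta)\|^2\mathbf 1_{\zeta>0}\big]=p^2\|S(0)\|^2-2p\int_0^\infty qR\,dt.$$
Put $h(t)=R(t)-p\,\mathbf E(\zeta-t)_+$, so that $h(0)=h(\infty)=0$ and $h'=pR-\varphi$. Then
$$I_1\ge2\int_0^\infty qh'\,dt=-2\int_0^\infty q'h\,dt.$$
The ratio $h'/R=p-\lambda(1-R)$ is decreasing, so $h\ge0$ on $[0,\infty)$. On $[0,c]$, the function $h$ is concave. Since $p/\lambda$ decreases in $\mu$, we have $h(c)=\frac12-(p/\lambda)\ln2\ge\frac5{24}$. Thus $h(t)\ge5t/24$ on $[0,c]$.

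   Orthogonality gives $\|W(t)\|^2=\|v\|^2-\|S(t)\|^2-2tq(t)$, whose derivative is $-2tq'(t)$. Writing $\omega=\|W(c)\|^2$, we conclude that
$$I_1\ge\tfrac5{24}\big(\omega-\|X(0)\|^2\big).$$

2. *The term $I_2$.* The derivative of $\|X(t)\|^2$ is $2\langle X(t),y\rangle\ge0$. Hence $\|r\|\le(1-p)\|X(0)\|$. Since $\varphi$ increases on the negative axis, we also have $2\langle r,y\rangle\le\varphi(0)\|X(0)\|^2$. Now $2p-1\ge3/4$ and $\varphi(0)\le\lambda e^{-\lambda}\le1/e$, so
$$I_2\ge\big(\tfrac34-\tfrac1e\big)\|X(0)\|^2\ge\tfrac5{24}\|X(0)\|^2.$$

3. *The cross term.* For $t'<0<t$, we have $\langle v,X(t')\rangle=\|X(t')\|^2-t'\langle y,X(t')\rangle\ge\|X(t')\|^2$. Thus
$$\langle S(t),X(t')\rangle\le\langle W(t),X(t')\rangle-\|X(t')\|^2\le\tfrac14\|W(t)\|^2.$$
For $t>0$, the norm $\|W(t)\|$ is nondecreasing by step 1. The ratio $\|W(t)\|/t=\|\Pi_K(y+v/t)-y\|$ is nonincreasing by (17). So $\|W(t)\|^2\le\omega\max\{1,t/c\}^2$. Moreover,
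$$\mathbf E\max\{1,\zeta/c\}^2=1+\frac{2\ln2}{\ln\mu}+\frac{\pi^2}{6(\ln\mu)^2}<\frac94.$$
As $1-p\le1/8$, it follows that $2\langle s,r\rangle\le9\omega/64$.

Together, these estimates give $\Delta(z)\ge13\omega/192$. Also

$$x-y=\mathbf E\big[W(\zeta)\mathbf 1_{\zeta>0}+X(\zeta)\mathbf 1_{\zeta<0}\big],$$

and $\|X(t)\|^2\le\omega$ for $t<0$. Hence $\|x-y\|^2\le9\omega/4$. Therefore $\Delta(z)\ge\|x-y\|^2/36$, which proves both assumptions.

It remains to prove analyticity on $\mathbb S^n_+$. Let $\ell(a)=a\log a$ on the closed upper half-plane, with the principal branch and $\ell(0)=0$. For real $a$, we have $a_+=a-\pi^{-1}\operatorname{Im}\ell(a)$. It therefore suffices to show that $\int\ell(v+ty)\varphi(t)\,dt$ is analytic in $v$.

Consider complex matrices $B$ with $(B-B^*)/(2i)\succeq\epsilon I$, for a fixed $\epsilon>0$. Cauchy's formula around the numerical range shows that $\ell(B)$ is holomorphic in $B$ and grows at most polynomially in $\|B\|$. The density $\varphi$ is holomorphic and decays exponentially in the strip $|\operatorname{Im}t|\le\beta=\pi/(2\lambda)$.

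Replace $v$ by $v+i\epsilon I$, shift the contour, and let $\epsilon\downarrow0$. We obtain

$$\int_{\mathbb R}\ell(v+ty)\,\varphi(t)\,dt=\int_{\mathbb R}\ell\big(v+(t+i\beta)y\big)\,\varphi(t+i\beta)\,dt.$$

Since $\beta y\succ0$, the right side is holomorphic in $v$ on a complex neighborhood of the real symmetric matrices. □

## 5. Multiplier methods

We return to (2). The convexity assumption on $g$ makes

$$\Phi(x,y)=\big(F(x)+g'(x)^*y,\ -g(x)\big)$$

monotone on $\mathbb R^m\times C$. Throughout this section, $P$ conforms to Assumption 2.1, $y^0\in\operatorname{int}C$, and $\inf_k\alpha_k>0$.

**Proposition 5.1.** *Suppose that (2) has a solution, and that $\{x^k\}$ and $\{y^k\}$ satisfy (3)–(4). Then $\{y^k\}$ converges to some $\bar y\in C$, and $(\bar x,\bar y)$ solves (2) for every limit point $\bar x$ of $\{x^k\}$. Moreover:*

1. *If $F=\nabla f$, then $\bar y$ maximizes the dual function $\vartheta(y)=\inf_x\{f(x)+\langle y,g(x)\rangle\}$ over $C$.*
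2. *If $g(x)=-x$, then $\bar y$ is the multiplier of a solution of (2).*

**Proof:** For $y\in C$, define $T_0(y)=\{-g(x)\mid F(x)+g'(x)^*y=0\}$. This operator is monotone because $\Phi$ is. Let $T$ be a maximal monotone extension of it. In case 1, take $T=\partial(-\vartheta)$, with $\vartheta=-\infty$ outside $C$. In case 2, take $T=F^{-1}$.

The recursions say that $-g(x^{k+1})\in T(y^{k+1})$ and $\nabla_1D(y^{k+1},y^k)=\alpha_kg(x^{k+1})$. So $\{y^k\}$ satisfies (10) without errors. The point $y^1$ verifies Assumption 1.1, and the multiplier of any solution of (2) solves (1). By Proposition 3.2, $\{y^k\}$ converges to a solution $\bar y$ of (1). This proves claims 1 and 2.

By (8), for every $z\in C$,

$$\langle g(x^{k+1}),z-y^{k+1}\rangle\le\frac{\|y^k-z\|^2-\|y^{k+1}-z\|^2}{2\alpha_k}\longrightarrow0.$$

Hence $g(\bar x)\in N_C(\bar y)$. The equation in (2) follows from (3)–(4) by continuity. □

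In the two listed cases, Proposition 3.3 gives a linear rate for the multipliers if $P$ conforms to Assumption 2.2 and the indicated operator satisfies (12).

The next lemma gives existence of the iterates. It covers strictly feasible complementarity problems, and linear semidefinite programs with independent constraint matrices and a strictly feasible dual.

**Lemma 5.2.** *Suppose that $g$ is affine and injective, and that $F(\hat x)+g'(\hat x)^*\hat y=0$ for some $\hat x$ and some $\hat y\in\operatorname{int}C$. Then (3) always has exactly one solution.*

**Proof:** Let $\Psi(x)$ be the right side of (3), evaluated at $x$. It is continuous and strictly monotone. By Lemma 2.3, the convex function $\tilde P=P(\cdot,y^k)-\langle\hat y,\cdot\rangle$ has a unique minimizer, and hence bounded level sets. Monotonicity of $F$ and convexity of $\tilde P$ give

$$\alpha_k\langle\Psi(x),x-\hat x\rangle\ge\tilde P(\alpha_kg(x))-\tilde P(\alpha_kg(\hat x)).$$

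This is positive for large $\|x\|$, so $\Psi$ has a zero by Brouwer's theorem. □

### 5.1. Adding a primal proximal term

Keep the update (4), and replace (3) by

$$\Big\|\alpha_k\big(F(x^{k+1})+g'(x^{k+1})^*y^{k+1}\big)+x^{k+1}-x^k\Big\|\le\epsilon_k,\qquad\sum_k\epsilon_k<\infty.\tag{20}$$

**Proposition 5.3.** *The recursions (20) and (4) are always solvable, and uniquely so when $\epsilon_k=0$. If (2) has a solution, then $\{(x^k,y^k)\}$ converges to one.*

*Suppose also that $\epsilon_k\equiv0$, that $P$ conforms to Assumption 2.2, and that $\Phi+N_{\mathbb R^m\times C}$ satisfies (12) at the limit. Then the rates of Proposition 3.3 hold for $\{(x^k,y^k)\}$.*

**Proof:** The operator $T=\Phi+N_{\mathbb R^m\times C}$ is maximal monotone [22]. Its zeros are the solutions of (2), and it satisfies Assumption 1.1 for the set $\mathbb R^m\times C$. Use the product penalty from Section 2 on this set. Then (20) and (4) amount to (10), with errors confined to the first factor. The claims follow from the solvability of (10) and Propositions 3.2 and 3.3. □

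Finally, consider the subproblems. Take a penalty from Theorem 4.1, Corollary 4.2, Theorem 4.4, or the semidefinite case of Theorem 4.6, and let $F$ and $g$ be $C^\infty$. Then (3) is a $C^\infty$ system with Jacobian

$$F'(x)+\langle y^+,g''(x)\rangle+\alpha_k\,g'(x)^*\,\nabla_1^2P(\alpha_kg(x),y^k)\,g'(x),$$

where $y^+=P'(\alpha_kg(x),y^k)$. This matrix is positive definite wherever $g'(x)$ is injective. With the proximal term added, it is positive definite everywhere. In these situations, the ordinary Newton method converges locally quadratically on each solvable subproblem, without strict complementarity or constraint nondegeneracy.

Several questions remain. We have not bounded the total number of Newton steps, and the higher derivatives of the penalties may grow as the multiplier approaches the boundary. We report no computational tests; the penalty (6) is inexpensive to evaluate, but that of Theorem 4.4 involves a multidimensional integral. Finally, the threshold $\mu\ge7$ in Theorem 4.6 is not optimized. The unshifted case $\mu=1$ passes the variance test of Section 4.4, but we do not know whether it satisfies (8) on $\mathbb S^n_+$.
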